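# Minimax Community Inference From Graph Signals Observed on a Vanishing Fraction of the Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how many nodes must be observed to infer the communities of a graph from low-pass graph signals. We study the two tasks of Wai, Eldar, Ozdaglar and Scaglione: A) *blind* inference on the observed nodes, and B) *semi-blind* inference on all nodes, given the edges between observed and hidden nodes. Their guarantee for task B is informative only when almost all nodes are observed. Suppose that $n=pN$ of the $N$ nodes are sampled uniformly. Let $\eta$ be the low-pass ratio, $R$ the excitation rank and $d$ an effective degree. Apart from the covariance estimation error, we obtain eigenspace errors of order $\eta+\eta^2\sqrt{R/n}+1/n$ in task A and $\eta+(1+\eta^2\sqrt{R/n})/\sqrt{pd}$ in task B, with corresponding K-means guarantees. The methods are semidefinite programs. They need neither a random graph model nor a lower bound on the Laplacian eigengap. The second rate is minimax optimal, and so is the first when $\eta\ge1/n$. We also obtain necessary and sufficient conditions for consistent clustering in both tasks.**

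***Index Terms*—Community detection, graph signal processing, hidden nodes, minimax rate, semidefinite programming.**

## I. Introduction

Many networks are seen only through signals on their nodes, and often only a small share of the nodes can be monitored. When the signals come from a low-pass graph filter, their covariance carries information about the communities of the graph. This paper determines how much of that information survives node sampling.

Wai, Eldar, Ozdaglar and Scaglione [1] formulated the problem for a fixed graph and a possibly low-rank excitation. They cluster the observed nodes by principal component analysis (PCA), and reach the hidden nodes by a Nyström extension. Let $p$ be the observed fraction, $\eta$ the low-pass ratio, and $\lambda_1\le\dots\le\lambda_N$ the normalized Laplacian eigenvalues. Under uniform sampling and with exact covariance, their PCA bound is of order $\eta/p$. Their semi-blind bound [1, Th. 2] contains two more terms. One is evaluated in [1, (36)] as about $1-p$, and the other is at least $(\lambda_N-\lambda_{K+1})/\sqrt p$. That bound therefore needs nearly full observation and a nearly flat spectrum beyond the $K$th eigenvalue.

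Other work on blind community detection, such as [2]–[4], observes every node. Subsequent work with hidden nodes treats the detection of low-pass signals [5] and graph learning [6]. For stochastic block models, [7] shows that a fraction $p$ of the adjacency columns suffices to classify almost all nodes exactly when $p$ times the mean degree diverges. Recent results [8], [9] approximate eigenvectors of more general matrices from sampled columns. In our setting the covariance is seen only on a principal submatrix. The adjacency matrix, whose eigengap may be arbitrarily small, is seen only across a cut.

We improve both results of [1]. The summary below assumes exact covariance, and treats as constants the number of communities, the coherence, the condition number and the degree ratio.

- *(Task A)* The subspace error $\eta/p$ is replaced by $\eta+\eta^2\sqrt{R/n}+1/n$. For excitations of rank $R\asymp N$ and $\eta\to0$, it suffices to observe $n\gg 1+N\eta^4$ nodes. The bound of [1] needs $n\gg N\eta$, and PCA itself can fail completely when $n<N\eta^2/4$.
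- *(Task B)* Both additional terms in [1, Th. 2] are removed. The subspace error and the K-means suboptimality are of order $\eta+(1+\eta^2\sqrt{R/n})/\sqrt{pd}$, with no logarithmic factor.
- *(Lower bounds)* No estimator improves these subspace rates, apart from the term $1/n$. No estimator clusters consistently unless they tend to zero.

Several ingredients are known. The convex hull of rank-$K$ projectors was used for PCA in [10], and with norm constraints for robustness in [11]. Diagonal deletion is analyzed in [12]. The use of Grothendieck's inequality for community detection comes from [13]. The closest predecessors of our main technical result, Proposition 1, are the bounds on random submatrices in [14], [15], from which we take the decoupling and contraction steps. Proposition 1 adds a localization by the trace and allows a smoothing matrix on both sides, which is what produces the optimal rates. Its proof uses the Gaussian variational method of [16], and Lemma 2 is modeled on the chain rule of [17].

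Section II gives the model. Sections III and IV treat the two tasks, and Section V gives the lower bounds. Proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle X,X'\rangle=\operatorname{tr}(X^\top X')$. The diagonal part of $X$ is $\operatorname{diag}(X)$, and $\operatorname{off}(X)=X-\operatorname{diag}(X)$. The Frobenius distance between the projectors onto the column spaces of $X$ and $X'$ is $\operatorname{dist}(X,X')$. We let $\operatorname{polar}(X)$ be any maximizer of $\langle Q,X\rangle$ over matrices $Q$ with orthonormal columns. The letters $C,c$ denote positive absolute constants.

## II. Signal and Graph Model

### A. Graph and Communities

Consider a connected undirected graph on $[N]$ with nonnegative weights, loops being allowed. Let $A$ be its *normalized* adjacency matrix. The Laplacian $I-A$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_N$, and we take $\lambda_K<\lambda_{K+1}$. Let $V\in\mathbb R^{N\times K}$ contain the first $K$ orthonormal eigenvectors, with rows $v_i$. Thus $AV=V\Theta$, where $\Theta=\operatorname{Diag}(1-\lambda_1,\dots,1-\lambda_K)$.

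For a partition $\mathcal C$ of the rows of $X$ into $K$ groups, let $F(\mathcal C;X)$ be the sum of squared distances of the rows to their group means. As in [1], the true communities minimize $F(\cdot;V)$, and a partition is judged by

$$\operatorname{gap}_\epsilon(\mathcal C;X):=\sqrt{F(\mathcal C;X)}-\sqrt{(1+\epsilon)\min_{\mathcal C'}F(\mathcal C';X)}.$$

The routine $\texttt{kmeans}(X)$ returns a $(1+\epsilon)$-optimal partition.

The graph enters our bounds through numbers $\mu,d,\omega\ge1$ satisfying

$$\max_i\|v_i\|^2\le\frac{\mu K}{N},\qquad \max_i\sum_jA_{ij}^2\le\frac1d,\qquad \max_i\sum_jA_{ij}\le\omega. \tag{1}$$

Here $\mu$ is the coherence. For an unweighted graph, $d$ can be taken to be the minimum degree. One can always take $\omega^2$ to be the ratio of the largest to the smallest weighted degree.

### B. Graph Signals

The signals are $y^{(\ell)}=Hx^{(\ell)}+e^{(\ell)}$, $\ell=1,\dots,m$. Here $H$ is an unknown graph filter, $e^{(\ell)}$ is noise, and $x^{(\ell)}$ has covariance $BB^\top$ for an unknown $B\in\mathbb R^{N\times R}$. Put $Y=HB$, so that the noiseless covariance is $\overline C=YY^\top$.

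*Assumption 1: The matrix $\Gamma:=V^\top\overline CV$ is nonsingular.*

Define

$$s^2:=\lambda_{\min}(\Gamma),\qquad \kappa:=\|\Gamma\|/s^2,\qquad \eta:=\|(I-VV^\top)Y\|/s. \tag{2}$$

Assumption 1 follows from [1, Assumptions 1, 2]. In the notation used there,

$$\eta\le\eta_K\,\|U_{N-K}^\top B\|/\sigma_K(U_K^\top B).$$

So $\eta$ is at most the low-pass ratio $\eta_K$ times an excitation factor of the kind that [1] treats as constant.

### C. Hidden Nodes and Community Inference Problems

*Assumption 2: The observed set $S$ is a uniformly random $n$-subset of $[N]$.*

Let $p=n/N$. Subscripts $o$ and $h$ select the indices in $S$ and $S^c$. The data give the sample covariance $\widehat C=m^{-1}\sum_\ell y_o^{(\ell)}(y_o^{(\ell)})^\top$.

- *Task A:* From $\widehat C$, estimate the column space of $V_o$ and partition $S$.
- *Task B:* From $\widehat C$ and $A_{ho}$, estimate the column space of $V$ and partition $[N]$.

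Noise and finite $m$ enter only through

$$\nu:=\|\operatorname{off}(\widehat C-\overline C_{oo})\|/(ps^2). \tag{3}$$

This is the analogue of the term $\|\widehat C-\overline C_{oo}\|/\rho_{\rm gap}$ in [1]. For i.i.d. samples with noise that is uncorrelated across nodes and with the excitation, $\nu\to0$ as $m\to\infty$, whatever the noise variances are. The probabilities in Theorems 1 and 2 refer to $S$ alone. The conclusions hold for every realization of the signals.

## III. Blind Community Inference

### A. Blind Inference Method

Sampling multiplies the energy of a delocalized eigenvector by about $p$. A high-frequency component supported on a few sampled nodes keeps all its energy, so PCA may prefer it. We therefore delete the diagonal and exclude localized solutions. For a symmetric matrix $G$ indexed by a node set $\Omega$, let

$$\widehat Z\in\arg\max\Big\{\langle G,Z\rangle:\ 0\preceq Z\preceq I,\ \operatorname{tr}Z=K,\ \max_iZ_{ii}\le\frac{2\mu K}{|\Omega|}\Big\}. \tag{4}$$

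Let $\texttt{sdp}(G)$ return $K$ leading orthonormal eigenvectors of $\widehat Z$. The program is always feasible and does not depend on the scale of $G$.

**Algorithm 1: Blind Community Inference.**

1. **Input:** $\widehat C$, $K$, $\mu$.
2. Compute $\widehat Q=\texttt{sdp}(\operatorname{off}(\widehat C))$.
3. **Output:** $\widehat Q$ and $\widehat{\mathcal C}=\texttt{kmeans}(\widehat Q)$.

### B. Performance Analysis

A random principal submatrix need not have a smaller spectral norm than the full matrix. The next result shows that it is nevertheless small against test matrices with bounded diagonal. Let $\Xi$ be the diagonal indicator matrix of $S$, and let $\mathcal Z_\beta=\{Z\succeq0:\max_iZ_{ii}\le\beta\}$.

*Proposition 1: Let Assumption 2 hold with $n\ge2$. Let $M,T$ be fixed symmetric $N\times N$ matrices with $\operatorname{diag}(M)=0$ and $\|T\|\le1$. Suppose that every row of $T$ has $\ell_1$ norm at most $\omega_T$ and squared Euclidean norm at most $1/d_T$, where $pd_T\ge1$. Put*

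$$\mathcal E:=\frac{\|M\|_F^2}{p^2d_T}+\frac{\|MT\|_F^2}{p}.$$

*For every positive $\theta\ge C\|M\|$, and every fixed matrix $X$ whose squared row norms are at most $b$,*

$$\mathbb E\sup_{Z\in\mathcal Z_\beta}\Big[p^{-2}|\langle T\Xi M\Xi T,Z\rangle|-\theta\operatorname{tr}Z\Big]\le\frac{C\beta\omega_T^2\mathcal E}{\theta}, \tag{5}$$

$$\mathbb E\sup_{Z\in\mathcal Z_\beta}\Big[p^{-1}\langle T\Xi T,Z\rangle-8\operatorname{tr}Z\Big]\le\frac{C\beta\omega_T^2N}{pd_T}, \tag{6}$$

$$p^{-4}\,\mathbb E\|T\Xi M\Xi X\|_F^2\le C\big(\|M\|^2\|X\|_F^2+b\,\mathcal E\big). \tag{7}$$

The proof is in Appendix A. Task A uses $T=\sqrt p\,I$, and Task B uses $T=A$.

*Theorem 1: Let Assumptions 1 and 2 hold, let $\Delta\in(0,1)$, and let $n\ge8\mu K\log(3K/\Delta)$. With probability at least $1-\Delta$, Algorithm 1 satisfies*

$$\operatorname{dist}(\widehat Q,V_o)\le e_A:=C\sqrt K\left(\frac{\sqrt\kappa\,\eta+\eta^2\sqrt{\mu R/n}}{\sqrt\Delta}+\frac{\kappa\mu K}{n}+\nu\right), \tag{8}$$

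$$p^{-1/2}\operatorname{gap}_\epsilon(\widehat{\mathcal C};V_o)\le(2+\epsilon)\Big(e_A+CK\sqrt{\mu/(n\Delta)}\Big). \tag{9}$$

The proof is in Appendix B. The factor $p^{-1/2}$ puts $V_o$ on unit scale. The last term of (9) accounts for the columns of $V_o$ not being orthogonal. No such term appears in [1, Th. 1], whose proof passes from an orthonormal basis back to $V_o$ without a condition-number factor. We do not use that step.

In [1, Prop. 1], the coefficient of $\eta_K$ is inversely proportional to the $K$th eigenvalue of $B^\top U_KV_o^\top V_oU_K^\top B$. Since $V_o^\top V_o\approx pI$, that bound is of order $\eta/p$. The $\eta$-dependent part of (8) is of order at most $\eta+\eta^2/\sqrt p$. This gain cannot be obtained by a better analysis of the algorithms in [1].

*Example 1:* Let $A=(\mathbf 1\mathbf 1^\top+\frac34yy^\top)/N$, where $y$ is a balanced sign vector, and let $K=2$. Pair the nodes inside each community. Give the pair $\{i,j\}$ the vector $z=(e_i-e_j)/\sqrt2$, and take $Y=[V,\eta z_1,\dots,\eta z_{N/2}]$.

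Each fully observed pair gives an eigenvector of $\overline C_{oo}$ with eigenvalue $\eta^2$. On the orthogonal complement of these vectors, $\overline C_{oo}$ has norm at most $2p+\eta^2/2$. Suppose that $\eta^2>4p$ and that two pairs are fully observed. Then PCA returns a subspace orthogonal to $V_o$. Since $Az=0$, its Nyström extension is orthogonal to $V$. If $p\to0$, $n^2/N\to\infty$ and $\eta=p^{1/3}$, this happens with probability tending to one. For the same exact covariance, the bounds in Theorems 1 and 2 tend to zero.

## IV. Semi-Blind Community Inference

### A. Semi-Blind Inference Method

The method of [1] first extracts eigenvectors and then interpolates them. When most nodes are hidden, we reverse this order. Multiplication by $A_{ho}$ averages over about $pd$ observed neighbors, which reduces the sampling error before the subspace is selected. We always solve (4) on the larger side of the cut. A polar factor then carries the solution to the smaller side and removes the unknown factor $\Theta$.

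**Algorithm 2: Semi-Blind Community Inference.**

1. **Input:** $\widehat C$, $A_{ho}$, $K$, $\mu$.
2. If $p\le1/2$, set $Q_h=\texttt{sdp}(A_{ho}\operatorname{off}(\widehat C)A_{oh})$ and $Q_o=\operatorname{polar}(A_{oh}Q_h)$.
3. If $p>1/2$, set $Q_o=\texttt{sdp}(\operatorname{off}(\widehat C))$ and $Q_h=\operatorname{polar}(A_{ho}Q_o)$.
4. Form $\widehat V$ with blocks $\widehat V_o=\sqrt p\,Q_o$ and $\widehat V_h=\sqrt{1-p}\,Q_h$.
5. **Output:** $\widehat V$ and $\widehat{\mathcal C}=\texttt{kmeans}(\widehat V)$.

### B. Performance Analysis

The following is our main result.

*Theorem 2: Let Assumptions 1 and 2 hold, let $\lambda_K\le1/2$ and $\Delta\in(0,1)$, and let $8\mu K\log(3K/\Delta)\le n\le N-K$. Define*

$$e_B:=C\sqrt K\left[\frac1{\sqrt\Delta}\left(\sqrt\kappa\,\eta+\frac{\kappa+\omega\sqrt\mu\,\big(1+\eta^2\sqrt{R/n}\big)}{\sqrt{pd}}\right)+\nu\right]. \tag{10}$$

*With probability at least $1-\Delta$, Algorithm 2 satisfies*

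$$\operatorname{dist}(\widehat V,V)\le e_B,\qquad \operatorname{gap}_\epsilon(\widehat{\mathcal C};V)\le(2+\epsilon)e_B.$$

The proof is in Appendix C. The data, the K-means criterion and the lower bound on $n$ are those of [1, Th. 2]. The condition $\lambda_K\le1/2$ excludes no case in which that theorem gives a small bound, since its term $\tilde\delta_{\rm eig}$ is at least $\lambda_K$ by eigenvalue interlacing.

The bound (10) contains neither $1-p$ nor any of $\lambda_{K+1},\dots,\lambda_N$. For example, take $d\asymp N$, $R\le N$ and bounded $K,\mu,\kappa,\omega$. Then (10) is of order $\eta+n^{-1/2}+\eta^2\sqrt N/n+\nu$. So $n\asymp\sqrt N$ observed nodes suffice to cluster the whole graph, however slowly $\eta$ and $\nu$ tend to zero.

The improvement has some costs. The method solves a semidefinite program and needs an upper bound on the coherence. The bound contains the factors $\omega\sqrt\mu$ and $\Delta^{-1/2}$.

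## V. Lower Bounds

Let $\mathcal M(\eta,R,d)$ be the class of models with $K=2$ and $\lambda_2\le1/2$ such that:

- (1) holds with $\mu=2$, $\omega=1$ and the given $d$;
- $Y$ has at most $R$ columns, $\kappa\le4$, and the last ratio in (2) is at most $\eta$.

Each such model is an instance of the model of [1]. Indeed, $H=VV^\top+\eta(I-VV^\top)$ is a polynomial in the Laplacian with $\eta_K=\eta$, and we may set $B=H^{-1}Y$.

We give the estimator $S$, the exact matrix $\overline C_{oo}$ and, in Task B, $A_{ho}$. It can then simulate any number of noiseless Gaussian signals, so the lower bounds apply for every $m$. Put

$$r_A=\min\Big\{1,\ \eta+\eta^2\sqrt{R/n}\Big\},\qquad r_B=\min\Big\{1,\ \eta+\frac{1+\eta^2\sqrt{R/n}}{\sqrt{pd}}\Big\}.$$

For Task A, let $r=r_A$, $\mathcal T=S$ and $d=1$. For Task B, let $r=r_B$ and $\mathcal T=[N]$.

*Theorem 3: Let $N$ be a power of two, $n\le N/2$, $2\le R\le N$ and $0<\eta<1$. The following hold for either task.*

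1. *There is an absolute $c>0$ such that, if $n\ge1/c$ and $d\le cN$, every subspace estimator $\widehat Q$ satisfies*
$$\sup_{\mathcal M(\eta,R,d)}\mathbb P\big(\operatorname{dist}(\widehat Q,V_{\mathcal T})\ge cr\big)\ge c.$$
2. *For every $r_0>0$ there is $c'>0$ such that, if $r\ge r_0$, $n\ge1/c'$ and $d\le c'N$, every partition estimator $\widehat{\mathcal C}$ satisfies*
$$\sup_{\mathcal M(\eta,R,d)}\mathbb P\Big(\sqrt{N/|\mathcal T|}\,\operatorname{gap}_0(\widehat{\mathcal C};V_{\mathcal T})\ge c'\Big)\ge c'.$$

The proof is in Appendix D. Call a task *solvable* if some estimator makes the normalized gap in part 2 tend to zero in probability, uniformly over $\mathcal M(\eta,R,d)$. Theorems 1–3 give the following characterization.

*Corollary 1: Consider parameters as in Theorem 3, with $n\to\infty$ and $d=o(N)$.*

- *Task A is solvable if and only if $\eta\to0$ and $R\eta^4=o(n)$.*
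- *Task B is solvable if and only if $\eta\to0$, $pd\to\infty$ and $R\eta^4=o(npd)$.*

## VI. Conclusion

The communities of a fixed graph can be inferred from signals on a vanishing fraction of its nodes. The number of nodes needed is governed by $R\eta^4$ in the blind task. In the semi-blind task the observed degree $pd$ must diverge, and it relaxes this requirement by the factor $pd$.

Our lower bounds match the subspace rates for two communities and bounded $\mu,\kappa,\omega$, over weighted graphs. For the K-means gap they identify the region of consistency, but they do not determine the optimal rate inside it. We also do not claim that the dependence on $K,\mu,\kappa,\omega$ or $\Delta$ is optimal.

## Appendix A
## Proof of Proposition 1

Write $d=d_T$ and $q=p/8$, so that $qd\ge1/8$. Let $\xi_i,\xi_i'$ be independent Bernoulli$(q)$ variables, and let $\varepsilon_i$ be independent uniform signs. Put

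$$D=\operatorname{Diag}(\xi)/q,\qquad D'=\operatorname{Diag}(\xi')/q,\qquad \mathcal U=\{u:\|Tu\|_\infty\le1\}.$$

The function $\phi(t)=\min\{t^2,|t|\}$ is 2-Lipschitz. We use three standard facts.

- *Contraction* [18, Lemma 5]. If $\psi$ is $L$-Lipschitz, then for arbitrary functions $g,f_i$,
$$\mathbb E\sup\Big[g+\sum_i\varepsilon_i\psi(f_i)\Big]\le\mathbb E\sup\Big[g+L\sum_i\varepsilon_if_i\Big].$$
- *The variational inequality.* For probability measures $\rho,\pi$, we have $\mathbb E_\rho g\le\mathrm{KL}(\rho\|\pi)+\log\mathbb E_\pi e^g$.
- *Grothendieck's inequality* (see [13]). For a real matrix $W$ and unit vectors $a_i$, we have $|\sum_{ij}W_{ij}\langle a_i,a_j\rangle|\le2\max_{u,w\in\{\pm1\}^N}u^\top Ww$.

Symmetrization with an independent copy of $\xi$ also gives

$$\mathbb E\sup\Big[g+\sum_i(\xi_i-q)f_i\Big]\le\mathbb E\sup\Big[g+2\sum_i\varepsilon_i\xi_if_i\Big]. \tag{11}$$

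*Lemma 1: For a fixed matrix $J$, an $L$-Lipschitz function $\psi$ and $\theta>0$,*

$$\mathbb E\sup_w\Big[\sum_i(\xi_i-q)\psi((Jw)_i)-\theta\|w\|^2\Big]\le qL^2\|J\|_F^2/\theta.$$

*Proof:* By (11) and contraction, the left side is at most $\mathbb E\sup_w[2L\sum_i\varepsilon_i\xi_i(Jw)_i-\theta\|w\|^2]$. This equals $(L^2/\theta)\,\mathbb E\|J^\top(\varepsilon_i\xi_i)_i\|^2=qL^2\|J\|_F^2/\theta$. ∎

*Lemma 2: For a fixed matrix $J$ and $\theta>0$, there is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le136\|J\|_F^2/(q\theta)$ such that, for all $u\in\mathcal U$ and all $w$,*

$$u^\top T(D-I)Jw\le\|u\|^2+\theta\|w\|^2+\frac{4\|Jw\|^2}{qd}+\zeta. \tag{12}$$

*Proof:* Let $\zeta$ be the smallest number for which (12) holds. Write $x=Tu$, $y=Jw$ and $\lambda=1/(qd)$, and let $J_i$ be the $i$th row of $J$. By (11), in bounding $\mathbb E\zeta$ we may replace the left side of (12) by $(2/q)\sum_i\varepsilon_i\xi_ix_iy_i$.

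Let $\pi=\mathcal N(0,dI)\otimes\mathcal N(0,(2d/\theta)I)$, and let $\rho$ be its translate by $(u,w)$. Then

$$2d\,\mathrm{KL}(\rho\|\pi)=\|u\|^2+\theta\|w\|^2/2.$$

For a point $(\tilde u,\tilde w)$, put $\tilde x=T\tilde u$, $\tilde y=J\tilde w$ and

$$g(\tilde u,\tilde w)=\sum_i\xi_i\big[\varepsilon_i\lambda\tilde x_i\tilde y_i-\log\cosh(\lambda\tilde x_i\tilde y_i)\big].$$

Since $\mathbb E_\varepsilon e^g=1$, the variable $g_0=\log\mathbb E_\pi e^g$ has $\mathbb Eg_0\le0$. It does not depend on $(u,w)$.

Under $\rho$, the variables $\tilde x_i$ and $\tilde y_i$ are independent, with means $x_i$ and $y_i$. Moreover $\mathbb E_\rho\tilde x_i^2\le2$ and $\mathbb E_\rho\tilde y_i^2=y_i^2+2d\|J_i\|^2/\theta$. We have $\log\cosh\le\phi$, and $t\mapsto\phi(\sqrt t)$ is increasing, concave and subadditive. Hence

$$\mathbb E_\rho\log\cosh(\lambda\tilde x_i\tilde y_i)\le2\phi(\lambda y_i)+4\lambda^2d\|J_i\|^2/\theta.$$

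The variational inequality, multiplied by $2d$, now gives for all $u\in\mathcal U$ and all $w$

$$\frac2q\sum_i\varepsilon_i\xi_ix_iy_i\le\|u\|^2+\frac\theta2\|w\|^2+4d\sum_i\xi_i\phi(\lambda y_i)+\frac8{q^2\theta}\sum_i\xi_i\|J_i\|^2+2dg_0.$$

The last two terms have total expectation at most $8\|J\|_F^2/(q\theta)$. The function $4d\phi(\lambda\,\cdot)$ is $(8/q)$-Lipschitz, so Lemma 1 yields

$$4d\sum_i\xi_i\phi(\lambda y_i)\le\frac{4\|y\|^2}{qd}+\frac\theta2\|w\|^2+\zeta_0,\qquad \mathbb E\zeta_0\le\frac{128\|J\|_F^2}{q\theta}.$$

Adding the two bounds proves the lemma. ∎

*Step 1: Two independent samples.* A variance computation gives, for fixed matrices $J$ and $X$,

$$\mathbb E\|JDX\|_F^2\le\|JX\|_F^2+q^{-1}\sum_i\|Je_i\|^2\|X^\top e_i\|^2. \tag{13}$$

Suppose first that $\|M\|\le1/16$. Let $u,w\in\mathcal U$ and $a=MD'Tw$. We apply Lemma 2 three times, using $4/(qd)\le32$.

Conditionally on $D'$, take $J=MD'T$ and $\theta=1$:

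$$u^\top TDa\le u^\top Ta+\|u\|^2+\|w\|^2+4\|a\|^2/(qd)+\zeta_1.$$

Next use $D'$ in place of $D$, with $J=MT$ and $\theta=1$:

$$u^\top Ta=w^\top TD'MTu\le2\|u\|^2+2\|w\|^2+\zeta_2.$$

Finally use $D'$ with $J=M$ and $\theta=1/4$:

$$\|a\|^2=w^\top TD'Ma\le\tfrac1{16}\|w\|\|a\|+\|w\|^2+\tfrac38\|a\|^2+\zeta_3.$$

The last line implies $\|a\|^2\le2\|w\|^2+2\zeta_3$. Therefore

$$u^\top TDMD'Tw\le67(\|u\|^2+\|w\|^2)+\zeta_1+\zeta_2+8\zeta_3/(qd).$$

By (13), $\mathbb E\|MD'T\|_F^2\le\|MT\|_F^2+\|M\|_F^2/(qd)$. So the last three terms have total expectation at most $C\mathcal E$. For general $M$ and $\theta\ge C\|M\|$, apply this to $67M/\theta$ to get

$$\mathbb E\sup_{u,w\in\mathcal U}\big[u^\top TDMD'Tw-\theta(\|u\|^2+\|w\|^2)\big]\le C\mathcal E/\theta. \tag{14}$$

*Step 2: One sample of fixed size.* Let $\mathcal A$ be the event that $\operatorname{supp}\xi\cup\operatorname{supp}\xi'$ has at most $n$ elements. On $\mathcal A$, complete this union uniformly to an $n$-set $S$. Otherwise choose $S$ uniformly. By symmetry, $S$ is uniform.

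For $i\ne j$, Markov's inequality gives

$$\mathbb P(\mathcal A\mid\xi_i=\xi_j'=1)\ge1-\frac{2qN}{n-1}\ge\frac12.$$

Likewise $\mathbb P(\mathcal A\mid\xi_i=1)\ge1/2$. Using permutation symmetry, $\mathbb P(i,j\in S)\le p^2$ and $\operatorname{diag}(M)=0$, we get

$$\mathbb E[\mathbb 1_{\mathcal A}DMD'\mid S]=c_2\,\Xi M\Xi/p^2,\qquad \mathbb E[\mathbb 1_{\mathcal A}D\mid S]=c_1\,\Xi/p,$$

for some numbers $c_1,c_2\ge1/2$. Let $\Phi\ge0$ be convex with $\Phi(0)=0$. Then $\Phi(tW)$ is nondecreasing in $t\ge0$, and Jensen's inequality gives

$$\mathbb E\Phi(\Xi M\Xi/p^2)\le\mathbb E\Phi(2DMD'),\qquad \mathbb E\Phi(\Xi/p)\le\mathbb E\Phi(2D). \tag{15}$$

The functionals in (5)–(7) are all of this kind.

*Step 3: Conclusion.* Fix a matrix $W$ and $Z\in\mathcal Z_\beta$. Grothendieck's inequality gives vectors with $|u_i|=|w_i|=\sqrt{Z_{ii}}$ and $|\langle W,Z\rangle|\le2u^\top Ww$. They satisfy $\|u\|^2=\|w\|^2=\operatorname{tr}Z$ and lie in $\omega_T\sqrt\beta\,\mathcal U$. So (5) follows from (15), and from (14) with $\theta/8$ in place of $\theta$.

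For $u\in\mathcal U$ we have $(Tu)_i^2=\phi((Tu)_i)$. Lemma 1 with $\psi=\phi/q$ therefore gives

$$u^\top TDTu\le2\|u\|^2+\zeta,\qquad \mathbb E\zeta\le4N/(qd).$$

Since $2u^\top TDTw\le u^\top TDTu+w^\top TDTw$, the same reduction proves (6).

Finally, two applications of (13) give

$$\mathbb E\|TDMD'X\|_F^2\le\Big(1+\frac1{qd}\Big)\|M\|^2\|X\|_F^2+\frac{b\|TM\|_F^2}{q}+\frac{b\|M\|_F^2}{q^2d}.$$

With (15), this proves (7). ∎

## Appendix B
## Proof of Theorem 1

We first collect facts used for both tasks. Matrices indexed by a subset of the nodes are padded with zeros when needed.

*Covariance.* Rescale so that $s=1$. We may assume that $\sqrt\kappa\,\eta\le c$ for a small $c$, since otherwise $e_A$ and $e_B$ exceed the trivial bounds. Let $Y_\perp=(I-VV^\top)Y$, and put

$$M=\operatorname{off}(\overline C-V\Gamma V^\top),\qquad W=\operatorname{off}(\widehat C-\overline C_{oo}).$$

The matrix $\overline C-V\Gamma V^\top$ is the sum of $VV^\top YY_\perp^\top$, its transpose, and $Y_\perp Y_\perp^\top$. These three matrices are mutually orthogonal in the trace inner product. Thus

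$$\|M\|\le6\sqrt\kappa\,\eta,\qquad \|M\|_F^2\le2K\kappa\eta^2+R\eta^4,\qquad \|W\|=p\nu, \tag{16}$$

$$\operatorname{off}(\widehat C)=V_o\Gamma V_o^\top-\operatorname{diag}(V_o\Gamma V_o^\top)+M_{oo}+W. \tag{17}$$

*Sampling.* Let $\Omega$ be a uniform subset of a given size $|\Omega|\ge K$, and put $p_\Omega=|\Omega|/N$. We use the matrix Chernoff bound [19, Th. 2.2] in the following form. Consider a sum of $K\times K$ positive semidefinite matrices of norm at most $b$, sampled without replacement, with mean $aI$. Its least eigenvalue is below $a/2$ with probability at most $Ke^{-a/(8b)}$. So if $|\Omega|\ge n$, then with probability at least $1-\Delta/3$,

$$V_\Omega^\top V_\Omega\succeq(p_\Omega/2)I. \tag{18}$$

For a uniform $k$-subset $\Omega$ of $N'\ge2$ vectors $z_j$, the variance formula gives

$$\mathbb E\Big\|\frac{N'}k\sum_{j\in\Omega}z_j-\sum_jz_j\Big\|^2\le\frac{2(N'-k)}k\sum_j\|z_j\|^2. \tag{19}$$

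Put $Q^0_\Omega=\operatorname{polar}(V_\Omega)$ and $a_\Omega=\|V_\Omega-\sqrt{p_\Omega}\,Q_\Omega^0\|_F$. Comparing singular values shows that $a_\Omega^2\le\|V_\Omega^\top V_\Omega-p_\Omega I\|_F^2/p_\Omega$. Then (19) gives

$$\mathbb Ea_\Omega^2\le2K\max_i\|v_i\|^2. \tag{20}$$

*The semidefinite program.* On (18), the projector $P$ onto the column space of $V_\Omega$ is feasible for (4). Put $P_\perp=I-P$ and $t=K-\langle P,\widehat Z\rangle\in[0,K]$. Write

$$\widehat Z-P=Z_1-Z_2+Z_3+Z_3^\top,$$

where $Z_1=P_\perp\widehat ZP_\perp$, $Z_2=P-P\widehat ZP$ and $Z_3=P_\perp\widehat ZP$.

*Lemma 3: On (18), the following hold with $\beta=8\mu K/|\Omega|$.*

1. *$P,Z_1,Z_2\in\mathcal Z_\beta$, $\operatorname{tr}Z_1=\operatorname{tr}Z_2=t$, and $Z_3Z_3^\top\preceq Z_1$.*
2. *$\|\widehat Z-P\|_F\le\sqrt{2t}$, $\|\widehat Z-P\|_*\le4\sqrt{Kt}$, and $\operatorname{dist}(\texttt{sdp}(G),V_\Omega)\le2\sqrt{2t}$.*
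3. *If $G_0=PG_0P\succeq gP$, then $gt\le\langle G-G_0,\widehat Z-P\rangle$.*

*Proof:* We have $0\preceq Z_2\preceq P$, $\sqrt{(Z_1)_{ii}}\le\widehat Z_{ii}^{1/2}+P_{ii}^{1/2}$ and $\widehat ZP\widehat Z\preceq\widehat Z$. These give part 1.

The first bound in part 2 follows from $\|\widehat Z\|_F^2\le K$. The second follows from part 1 and $\operatorname{rank}Z_3\le K$. The third holds because the leading eigenprojector of $\widehat Z$ is a nearest rank-$K$ projector to $\widehat Z$.

For part 3, combine $\langle G,\widehat Z-P\rangle\ge0$ with $\langle G_0,P-\widehat Z\rangle=\langle G_0,Z_2\rangle\ge gt$. ∎

*Clustering.* For a fixed partition, $X\mapsto\sqrt{F(\mathcal C;X)}$ is the Frobenius norm of an orthogonal projection of $X$. It is therefore 1-Lipschitz, and it is invariant under right rotations. Applying this to the returned partition and to an optimal one gives

$$\operatorname{gap}_\epsilon(\texttt{kmeans}(\widehat X);X)\le(2+\epsilon)\min_O\|\widehat XO-X\|_F, \tag{21}$$

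where $O$ ranges over orthogonal matrices. For $Q,Q'$ with $K$ orthonormal columns, principal angles give

$$\min_O\|QO-Q'\|_F\le\operatorname{dist}(Q,Q')\le2\min_O\|QO-Q'\|_F. \tag{22}$$

*Proof of the theorem.* Take $\Omega=S$, $G=\operatorname{off}(\widehat C)/p$ and $G_0=V_o\Gamma V_o^\top/p$. On (18), $G_0\succeq P/2$.

Use Proposition 1 with $T=\sqrt p\,I$, $d_T=1/p$ and $\omega_T=\sqrt p$, so that $\mathcal E\le2\|M\|_F^2/p$. Let $\zeta$ be the supremum in (5) for $\theta=1/8$ and $\beta=8\mu K/n$. Let $\tau=p^{-3/2}\|M_{oo}V_o\|_F$. By (5), (7), (16) and $n\ge\mu K$,

$$\mathbb E(\zeta+\tau^2)\le CK(\kappa\eta^2+\mu R\eta^4/n). \tag{23}$$

On (18), Lemma 3 gives

$$p^{-1}|\langle M_{oo},Z_1-Z_2\rangle|\le t/4+2\zeta,$$

$$p^{-1}|\langle M_{oo},Z_3\rangle|\le p^{-1}\|M_{oo}P\|_F\sqrt t\le\tau\sqrt{2t}.$$

By (17), the matrix $G-G_0-M_{oo}/p$ has spectral norm at most $\nu+\kappa\mu K/n$. Therefore

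$$t/2\le t/4+2\zeta+2\tau\sqrt{2t}+4\sqrt{Kt}\,(\nu+\kappa\mu K/n).$$

It follows that $t\le C[\zeta+\tau^2+K(\nu+\kappa\mu K/n)^2]$. Markov's inequality in (23), at level $\Delta/3$, proves (8).

By (22), $\min_O\|\sqrt p\,\widehat QO-V_o\|_F\le\sqrt p\,e_A+a_S$. Markov's inequality in (20), at level $\Delta/3$, and (21) then prove (9). ∎

## Appendix C
## Proof of Theorem 2

We keep the notation of Appendix B. We may assume that $pd\ge1$, since otherwise the claim is trivial. From $AV=V\Theta$ and $\Theta\succeq I/2$ we get $\|v_i\|^2\le4/d$.

*Step 1: Interpolation errors.* Put $X=\operatorname{off}(A)V$. Its squared row norms are at most $\omega^2\mu K/N$. Also $\|X\|_F^2\le4K$ and $\|X-V\Theta\|_F^2\le K/d$. For $\Omega\in\{S,S^c\}$, define

$$E_\Omega=\frac{N-1}{|\Omega|}A_{\Omega^c\Omega}V_\Omega-X_{\Omega^c}.$$

Given $i\notin\Omega$, the set $\Omega$ is uniform among the other $N-1$ nodes. Applying (19) to each row gives

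$$\mathbb E\|E_\Omega\|_F^2\le\frac{2(1-p_\Omega)^2K}{p_\Omega d}. \tag{24}$$

From now on, $\Omega$ is the side on which (4) is solved. Deterministic estimates are made on the event (18), and expectations are unconditional. By Markov's inequality, outside an event of probability $\Delta/2$, each of the finitely many error variables below is at most $C/\Delta$ times the stated bound on its mean. Steps 2 and 3 show that then $\sqrt t\le e_B$, for a suitable constant in (10).

*Step 2: The case $p>1/2$.* Take $G$ and $G_0$ as in Appendix B. By (17),

$$\|G-G_0\|\le2\|M\|+\nu+8\kappa/d.$$

Lemma 3 gives $\sqrt t\le8\sqrt K\|G-G_0\|$, which suffices by (16).

*Step 3: The case $p\le1/2$.* Now $\Omega=S^c$ and $\beta\le16\mu K/N$. Put $\rho=(N-1)/n\le1/p$ and

$$G=\rho^2A_{ho}\operatorname{off}(\widehat C)A_{oh},\qquad U=V_h\Theta,\qquad G_0=U\Gamma U^\top.$$

On (18), $G_0\succeq P/16$. Write $\rho A_{ho}V_o=U+E$. By Step 1, $\mathbb E\|E\|_F^2\le6K/(pd)$. We bound the contribution of each part of (17) to $\langle G-G_0,\widehat Z-P\rangle$.

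*(a) The low-rank part and the deleted diagonal.* Let

$$G_1=\rho^2A_{ho}\operatorname{diag}(V_o\Gamma V_o^\top)A_{oh}\succeq0.$$

By (1), $\mathbb E\operatorname{tr}G_1\le\kappa K/(pd)$. Since $\|U\|\le1$ and $\|\widehat Z-P\|\le1$,

$$\big\langle(U+E)\Gamma(U+E)^\top-G_0-G_1,\widehat Z-P\big\rangle\le2\kappa\|E\|_F\sqrt{2t}+\kappa\|E\|_F^2+\operatorname{tr}G_1.$$

*(b) The covariance error.* Use Proposition 1 with $T=A$. Let $\zeta'$ be the supremum in (6), so that $\mathbb E\zeta'\le C\omega^2\mu K/(pd)$. If $\zeta'>K$, then $t\le\zeta'$ and (26) below holds trivially. So assume $\zeta'\le K$, and put $t'=t+\zeta'$. Lemma 3 gives

$$\|A_{oh}Z_1^{1/2}\|_F^2,\ \|A_{oh}Z_2^{1/2}\|_F^2,\ \|A_{oh}Z_3\|_F^2\le8pt',\qquad \|A_{oh}P\|_F^2\le9pK. \tag{25}$$

Since $Z_3=Z_3P$, it follows that $\|A_{oh}(\widehat Z-P)A_{ho}\|_*\le Cp\sqrt{Kt'}$. The contribution of $W$ is thus at most $C\nu\sqrt{Kt'}$.

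*(c) The high-frequency part.* Let $\zeta$ be the supremum in (5) for $\theta=1/64$. The contribution of $M_{oo}$ against $Z_1-Z_2$ is at most $t/32+2\zeta$.

For the cross terms, let $V_h^+$ be the pseudoinverse of $V_h$, so that $\|V_h^+\|\le2$. Put $Z'=Z_3(V_h^+)^\top$. Then $Z_3=Z'V_h^\top$ and $\|Z'\|_F\le2\sqrt t$. By (25), $\|A_{oh}Z'\|_F\le2\sqrt{8pt'}$.

The matrix $A_{oh}V_h$ equals $X_o+E_{S^c}$ times a scalar in $(0,1]$. Put $\tau=p^{-2}\|A\Xi M\Xi X\|_F$. Since $\|M\|\le1$,

$$\begin{aligned}p^{-2}|\langle M_{oo},A_{oh}Z_3A_{ho}\rangle|&\le p^{-2}|\langle M_{oo}(X_o+E_{S^c}),A_{oh}Z'\rangle|\\&\le C\sqrt{t'}\,\big(\tau+p^{-3/2}\|E_{S^c}\|_F\big).\end{aligned}$$

By (24), $p^{-3}\mathbb E\|E_{S^c}\|_F^2\le4K/(pd)$. Also $\|MA\|_F^2\le\|M\|^2N/d$. Hence (5), (7), (16) and $K\le n$ give

$$\mathbb E(\zeta+\tau^2)\le CK\left[\kappa\eta^2+\frac{\omega^2\mu\,(1+R\eta^4/n)}{pd}\right].$$

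Insert (a)–(c) in part 3 of Lemma 3, with $g=1/16$. Absorbing the multiples of $\sqrt{t'}$ by the arithmetic–geometric mean inequality gives

$$t\le C\big(\zeta+\zeta'+\tau^2+\kappa^2\|E\|_F^2+\operatorname{tr}G_1+p^{-3}\|E_{S^c}\|_F^2+K\nu^2\big). \tag{26}$$

The bounds on the means now give $\sqrt t\le e_B$.

*Step 4: The smaller side.* Rotating $Q_\Omega$ and $Q_{\Omega^c}$ together preserves the polar relation between them, and does not affect the conclusions. By Lemma 3 and (22), we may therefore assume that

$$\|\sqrt{p_\Omega}\,Q_\Omega-V_\Omega\|_F\le2\sqrt{2t}+a_\Omega. \tag{27}$$

Write $p'=1-p_\Omega$, $Q=Q_{\Omega^c}$ and $Q^0=Q^0_{\Omega^c}$. Define $E'$ by

$$\frac{N-1}{|\Omega|}\sqrt{p_\Omega}\,A_{\Omega^c\Omega}Q_\Omega=\sqrt{p'}\,Q^0\Theta+E'. \tag{28}$$

Since $p_\Omega\ge1/2$ and $\|A\|\le1$,

$$\|E'\|_F\le2\big(2\sqrt{2t}+a_\Omega\big)+\|E_\Omega\|_F+\sqrt{K/d}+a_{\Omega^c}.$$

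The matrix $Q$ maximizes the inner product with (28). Since $\Theta\succeq I/2$,

$$\frac{\sqrt{p'}}4\|Q-Q^0\|_F^2\le\sqrt{p'}\,\langle Q^0-Q,Q^0\Theta\rangle\le\langle Q-Q^0,E'\rangle.$$

Thus $\|\sqrt{p'}\,Q-V_{\Omega^c}\|_F\le4\|E'\|_F+a_{\Omega^c}$.

By (20) and (24), each of $a_\Omega^2$, $a_{\Omega^c}^2$ and $\|E_\Omega\|_F^2$ has mean at most $CK/d$. Together with (27), this gives

$$\|\widehat V-V\|_F\le C\big(\sqrt t+\sqrt{K/(d\Delta)}\big).$$

Now (21) and (22) prove the theorem, after enlarging the constant in (10). ∎

## Appendix D
## Proof of Theorem 3

We follow Assouad's method and hide many independent signs in the second eigenvector.

*Step 1: Graphs.* Let $L\ge8$, $k$ and $N_0\ge Lk$ be powers of two. Put $\alpha=2/L$ and let $0<\gamma\le1/8$. Divide $N_0$ nodes into groups of size $Lk$, with indicator vectors $\mathbf 1_g$.

In group $g$, choose $2k$ *boundary* nodes and call the others *core* nodes. Let $x_g$ and $y_g$ be balanced sign vectors supported on the boundary and core nodes of $g$, respectively. For signs $\sigma=(\sigma_g)$, put $y=\sum_gy_g$, $x^\sigma=\sum_g\sigma_gx_g$ and

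$$A^\sigma=\frac{1-\gamma}{N_0}(\mathbf 1\mathbf 1^\top+yy^\top)+\frac\gamma{Lk}\sum_g\big[\mathbf 1_g\mathbf 1_g^\top+\sigma_g(x_gy_g^\top+y_gx_g^\top)\big].$$

This matrix is symmetric and nonnegative, has unit row sums, and defines a connected graph. It satisfies

$$A^\sigma y=(1-\alpha)\big[(1-\gamma)y+\gamma x^\sigma\big],\qquad A^\sigma x^\sigma=\gamma\alpha y.$$

On $\operatorname{span}\{y,x^\sigma\}$ it has one negative eigenvalue and one eigenvalue $\vartheta\in[(1-\gamma)(1-\alpha),1)$. The eigenvector for $\vartheta$ is

$$f=f^\sigma=y+\delta x^\sigma,\qquad \delta=\gamma(1-\alpha)/\vartheta\in[\gamma/2,2\gamma].$$

All eigenvalues other than $1$ and $\vartheta$ are at most $\gamma$. Hence $\lambda_2<1/2<\lambda_3$, and $V$ spans $\{\mathbf 1,f\}$. The number $\delta$ does not depend on $\sigma$. Since $3N_0/4\le\|f\|^2\le N_0$, the coherence is below 2.

We use three versions of this graph.

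- *Type I.* Take $N_0=N$ and $k=1$.
- *Type II.* Take $N_0=N$ and $k\in(1/(2p),1/p]$. Each row has norm at most $2/\sqrt N+\gamma\sqrt p$. This is at most $1/\sqrt d$ if $d\le N/16$ and $\gamma\le1/(2\sqrt{pd})$.
- *Type III.* Choose a power of two $\ell\in(d,2d]$, and take $N_0=N/\ell$ and $k=1$. Replace each node by a cell of $\ell$ nodes with adjacency matrix $\mathbf 1\mathbf 1^\top/\ell$. Choose one *port* in each cell, and add $\epsilon_0(A^\sigma-I)$ on the ports. Extend $x_g$, $y$ and $f$ to be constant on cells.

For small $\epsilon_0>0$, the type III matrix is nonnegative and connected. It has unit row sums and squared row norms below $1/d$. At $\epsilon_0=0$ it is the projector onto the vectors that are constant on cells. The perturbation compresses on that space to $\epsilon_0(A^\sigma-I)/\ell$. First-order perturbation theory therefore shows that $\lambda_2<\min\{1/2,\lambda_3\}$ for small $\epsilon_0$, and that $VV^\top$ tends to the projector onto $\operatorname{span}\{\mathbf 1,f\}$ as $\epsilon_0\to0$.

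We compute with this limit. The class constraints below hold with a uniform margin, there are finitely many pairs $(\sigma,S)$, and the losses are continuous in $VV^\top$ when $V_{\mathcal T}$ has rank two. So the conclusions hold, with halved constants, for a sufficiently small $\epsilon_0$.

In types II and III, the entries of $A$ that depend on $\sigma_g$ have both indices in a fixed set of at most $L/p$ nodes. This set is group $g$ in type II, and its ports in type III. Let $\mathcal H_g$ be the event that all these nodes are hidden. For $n\ge4L$,

$$\mathbb P(\mathcal H_g)\ge(1-4p/3)^{L/p}\ge e^{-3L}. \tag{29}$$

On $\mathcal H_g$, the matrix $A_{ho}$ does not depend on $\sigma_g$.

*Step 2: Signals.* Let $\sigma$ be uniformly random. There is one construction for each term of the rate.

*(i) The term $1/\sqrt{pd}$, in Task B.* Let $\gamma\le1/(2\sqrt{pd})$. Use type II and $Y=[\mathbf 1,f]/\sqrt N$. The last ratio in (2) is zero, and $\kappa\le4/3$. On $\mathcal H_g$, the data do not depend on $\sigma_g$.

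*(ii) The term $\eta$.* Let $\gamma\le\eta/2$. Use type I for Task A and type III for Task B, with $Y=[\mathbf 1,y]/\sqrt N$. Then $s\ge3/4$, $\kappa\le16/9$ and $\|(I-VV^\top)Y\|\le\delta/2$. So the last ratio in (2) is at most $2\eta/3$. The covariance does not depend on $\sigma$.

*(iii) The term containing $R$.* Suppose that $R\ge4n$. Use the same graphs as in (ii), with

$$Y=[\mathbf 1,f,\eta_0\Psi]/\sqrt N,\qquad \eta_0=\eta/4,$$

where $\Psi$ is an independent $N\times(R-2)$ standard Gaussian matrix. With probability at least $1-e^{-N/2}$, we have $\|\Psi\|\le3\sqrt N$. In that case $s^2\ge3/4$, $\kappa<3$, and the last ratio in (2) is at most $0.9\eta$.

Fix $S$ and all signs except $\sigma_g$. Let $h$ be the number of observed nodes in the support of $x_g$. We bound the total variation distance TV between the laws of $\overline C_{oo}$ under $\sigma_g=\pm1$. It is zero if $h=0$.

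If $h>0$, rotate $\mathbb R^n$ so that $(x_g)_o/\sqrt h$ is the first basis vector. Then $f_o=(\sigma_g\delta\sqrt h,f')$, where $f'$ is known and $\|f'\|^2\le n$. Let $\psi^\top$ be the first row of the rotated $\Psi_o$, and let $\Psi'$ contain the other rows. Reveal $\Psi'$, which can only increase TV. Let $\Pi$ be the projector onto its row space. The remaining information in $\overline C_{oo}$ is the pair

$$z=\Pi\psi+\sigma_ga,\qquad \|\psi\|^2=\|z-\sigma_ga\|^2+\chi,\qquad\text{where } a=\delta\sqrt h\,\eta_0^{-2}(\Psi')^+f'.$$

Here $\chi$ is chi-squared with $R-n-1\ge2$ degrees of freedom, independent of $z$. Its density is unimodal and at most $1/2$, so a shift by $b$ changes its law by at most $|b|/2$ in total variation.

The two laws of $z$ are within $\|a\|$ of each other. Given $z$, the two laws of $\|\psi\|^2$ differ by the shift $4\langle z,a\rangle$. Since $\mathbb E|\langle z,a\rangle|\le\|a\|+\|a\|^2$, the distance given $\Psi'$ is at most

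$$\min\{1,\,3\|a\|+2\|a\|^2\}\le5\|a\|.$$

The inverse Wishart mean is $\mathbb E(\Psi'\Psi'^\top)^{-1}=I/(R-n-2)$. Hence

$$\mathrm{TV}\le C\gamma\,\eta^{-2}\sqrt{hn/R}.$$

In Task A, $h\le\bar h:=2$. In Task B, $\mathbb E[h\mid\mathcal H_g]\le2\ell n/(N-L)\le\bar h:=6pd$. So the average of TV is at most $1/2$ whenever $\gamma\le c\,\eta^2\sqrt{R/(n\bar h)}$.

If $R<4n$, the term of $r$ containing $R$ is at most twice one of the other terms. Consequently there is an absolute $c_0\in(0,1/8]$, independent of $L$, such that one of (i)–(iii) applies whenever $\gamma\le c_0r$.

*Step 3: Many signs are missed.* Put $n'=|\mathcal T|$. Consider any rule that guesses $\operatorname{sign}f_i$ at the boundary nodes of $\mathcal T$, and let $n_{\rm err}$ be its number of errors.

By Step 2, the guess at a node $i$ of group $g$ is wrong with probability at least $1/4$. This holds conditionally on $i\in S$ in Task A, and conditionally on $\mathcal H_g$ in Task B. Put $b_L=\alpha e^{-3L}/8$. By (29), $\mathbb E[n_{\rm err}/n']\ge2b_L$ in both tasks. Hence $\mathbb P(n_{\rm err}\ge b_Ln')\ge b_L$.

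Call $\mathcal T$ *balanced* if it has at least $n'/4$ core nodes of each sign and at most $2\alpha n'$ boundary nodes. This always holds in Task B. In Task A it fails with probability $O(L/n)$, by Chebyshev's inequality.

Take $n$ large in terms of $L$, and $d\le N/(2L)$. Discard the events that $\mathcal T$ is unbalanced or $\|\Psi\|>3\sqrt N$, and average over $(\sigma,\Psi)$. This shows that some model in $\mathcal M(\eta,R,d)$ satisfies

$$\mathbb P\big(\mathcal T\text{ is balanced and }n_{\rm err}\ge b_Ln'\big)\ge b_L/2. \tag{30}$$

From now on, all vectors are restricted to a balanced $\mathcal T$.

*Step 4: Subspace error.* Let $P_\sigma$ be the projector onto $\operatorname{span}\{\mathbf 1,f^\sigma\}$. Suppose that $f^\sigma$ and $f^{\sigma'}$ differ at $j$ nodes. Consider the residual $f^{\sigma'}-a\mathbf 1-bf^\sigma$ for scalars $a,b$.

If $|a|+|1-b|\ge\delta$, the core nodes contribute at least $n'\delta^2/4$ to its squared norm. Otherwise each of the $j$ nodes contributes at least $\delta^2$. Since $\|f^{\sigma'}\|^2\le n'$, we obtain

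$$\|P_\sigma-P_{\sigma'}\|_F\ge(\delta/2)\sqrt{j/n'}.$$

Given $\widehat Q$, guess the signs from a $P_{\sigma'}$ nearest to its projector. The triangle inequality gives

$$\operatorname{dist}(\widehat Q,V_{\mathcal T})\ge(\delta/4)\sqrt{n_{\rm err}/n'}.$$

Taking $L=8$ and $\gamma=c_0r$ in (30) proves part 1.

*Step 5: K-means error.* Take $\gamma=c_0r_0$, and choose $L$ so that $\alpha\le\gamma^2/256\le\delta^2/64$. Define the *cost* of a partition as the one-dimensional K-means objective of the values $f_i$. Then $F(\cdot;V_{\mathcal T})$ is the cost divided by a fixed number in $[3N/4,N]$. The partition by $\operatorname{sign}f_i$ costs at most $2\alpha n'\le\delta^2n'/32$.

Given $\widehat{\mathcal C}$, label its two groups by $\pm1$ so as to agree with $y$ on at least half of the core nodes. Use these labels as the guesses. There are two cases.

- One of $\pm1$ is farther than $\delta/2$ from both centroids. Then $\widehat{\mathcal C}$ costs at least $\delta^2n'/16$.
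- The centroids $c_\pm$ are within $\delta/2$ of $\pm1$. Then each node assigned to the centroid of the wrong sign costs at least $\delta$ more than it would at the other centroid. If the labels agree with the signs of the centroids, there are at least $n_{\rm err}$ such nodes. Otherwise there are at least $n'/4$.

In both cases the cost exceeds its minimum by at least $\delta^2n_{\rm err}/32$. Every partition costs at most $n'$, so

$$\sqrt{N/n'}\,\operatorname{gap}_0(\widehat{\mathcal C};V_{\mathcal T})\ge\frac{\delta^2n_{\rm err}}{64\,n'}.$$

With (30), this proves part 2. ∎
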